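# A Short Proof of a Corrected Convergence Rate for Data-Driven Caching with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data-driven caching needs a confidence radius around a privately estimated popularity distribution. Zhang *et al.* state such a radius in the Kantorovich metric for the dBitFlip mechanism. We show that their statement is false in its full generality, even in one dimension, and we give a short, self-contained proof of a corrected one. It holds for any finite catalog of $F$ files, once the noisy histogram is normalized in a specified way. One averaging lemma controls both the sampling error and the privacy error. The original sampling term remains valid at confidence levels of at least $1-2^{-1/3}$ for equally spaced files on a line, and at least $1-2^{-F/3}$ for an arbitrary metric. The privacy term is replaced, and its failure probability is accounted for. On the line, when all users report, the original inequality follows unchanged under an explicit condition on the parameters.**

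***Index Terms*—Caching, local differential privacy, Kantorovich metric, concentration inequalities, data-driven optimization**

## I. Introduction

A content provider (CP) that leases cache space must predict which files will be requested. When users hide their preferences by local differential privacy (LDP), this prediction suffers from sampling error and from injected noise. In [1], Zhang *et al.* let the CP optimize against all distributions within distance $\theta$ of a reference distribution $\mathbb P_0$. Their main result, Proposition 1 of [1], asserts that in every dimension the true popularity $\mathbb P$ satisfies

$$
\Pr\big(d_K(\mathbb P_0,\mathbb P)\le\theta\big)\ge 1-\exp\Big(-\frac{Q\,(\theta-\alpha(\Delta-1))^2}{2\Delta^2}\Big),\qquad
\alpha=c\sqrt{\frac{5F}{Ud}\log\frac{6F}{\delta}}. \tag{1}
$$

The symbols are listed in Table I. The quantity $\Delta$, written $\varnothing$ in [1], is the diameter of the sample space, which [1] identifies with $F$. For $\theta$ above the privacy term $\alpha(\Delta-1)$, inequality (1) says that confidence $\eta$ is reached at the radius $\alpha(\Delta-1)+\tau(\eta)$, where the sampling term is

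$$
\tau(\eta)=\Delta\sqrt{\frac2Q\log\frac1{1-\eta}}. \tag{2}
$$

However, (1) cannot be proved at full strength, because it is false. The argument in [1] has three gaps.

1. Its step from (13) to (15) lets the test function depend on the measure over which an infimum is taken.
2. It turns an error of $\alpha$ per file into a distance of $\alpha(\Delta-1)$. Yet on a line, errors of $+\alpha$ on the left half and $-\alpha$ on the right half give distance $\alpha F^2/4$.
3. It omits the probability $\delta$ that the per-file bound fails.

In this work, we correct the statement and prove it by an elementary argument. Our contributions are the following.

- We bound $d_K(\mathbb P_0,\mathbb P)$ at all confidence levels on any finite metric space, for a specified normalization of the dBitFlip histogram (Proposition 1). The only probabilistic tools are the inequalities of Jensen and Markov and the moment generating function of one bit. No lemma of [1] or [2] is used.
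- We recover the sampling term (2), with its constant, above an explicit confidence threshold. On the line, with all users reporting, we recover (1) itself under an explicit parameter condition (Corollary 1).
- We show that a confidence threshold is necessary (Proposition 2). We also show that for large catalogs on the line, no estimator satisfies (1) for all parameters (Proposition 3).

**TABLE I. Notation List**

| Symbol | Definition |
|---|---|
| $F$, $U$ | Numbers of files and users |
| $Q$, $M$ | Sample size and number of private reports |
| $d$, $\epsilon$ | Bits per report and privacy budget |
| $c$ | $(e^{\epsilon/2}+1)/(e^{\epsilon/2}-1)$ |
| $D$, $\Delta$ | Exact diameter and an upper bound on it |
| $\eta$, $\delta$ | Confidence level and failure parameter, both in $(0,1)$ |

Section II discusses earlier work, and Section III fixes the model. Section IV contains the whole proof. Section V examines the parameters of [1] and gives the counterexamples. Section VI concludes.

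## II. Related Work

The sampling term (2) goes back to Zhao and Guan [3]. Following that work, the argument in [1] passes through the variational formula for relative entropy and a transport–entropy inequality. For the privacy term, it imports the per-file bound of Ding *et al.* [2], who introduced dBitFlip.

Valid bounds on the sampling error are known by several routes. In [4], the authors combine bounds on the mean Wasserstein error with McDiarmid's inequality. In [5], the authors apply Rosenthal's inequality to the cells of nested partitions. On the line, the Dvoretzky–Kiefer–Wolfowitz–Massart inequality [6] gives the same sampling tail as ours, and it has shorter recent proofs [7], [8]. That inequality controls the largest deviation of the distribution function, whereas the Kantorovich metric involves only the average deviation. Compared with these routes, ours needs no martingale, no maximal inequality and no separate estimate of the mean, and the same lemma also handles the privacy noise.

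The individual ingredients are classical. The bound for one bit and the use of Jensen's inequality for averages of dependent terms are due to Hoeffding [9]. For a general metric, our sampling step is the union bound behind the Bretagnolle–Huber–Carol inequality (see also [10]), and we claim no novelty for that step. Sorting an estimate of a monotone function to reduce its error comes from [11]. In [12], the authors refute a dimension-free $\ell_1$ bound asymptotically, and Proposition 2 is a finite-sample form of the same obstruction. Proposition 3 uses Le Cam's two-point method, which [13] develops for local privacy.

## III. Network Model and Preliminaries

### A. System Description

The catalog is $\Omega=\{1,\dots,F\}$ with $F\ge2$. It carries a metric $\rho$ of diameter $D\le\Delta$. For probability vectors $\mu,\nu$ on $\Omega$,

$$
d_K(\mu,\nu)=\sup\Big\{\sum_f g(f)\big(\mu(f)-\nu(f)\big):\ |g(f)-g(f')|\le\rho(f,f')\ \ \forall f,f'\Big\}.
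$$

We treat two cases together, using constants $N$ and $\kappa$.

- **Line:** $\rho(f,f')=|f-f'|$, so $D=F-1$. Here $N=2$ and $\kappa=1$.
- **General metric:** $\rho$ is arbitrary, which covers $F$ points in any dimension. Here $N=2^F$ and $\kappa=2$.

### B. Local Differential Privacy Preliminaries

Let $M$ users have preferences $r_1,\dots,r_M\in\Omega$, with normalized histogram $h$. Put $q=1/(e^{\epsilon/2}+1)$, where $\epsilon>0$. In dBitFlip [2], the users act independently. User $u$ draws a uniform $d$-element set $J_u\subseteq\Omega$. For $f\in J_u$, the user then reports independent bits $b_{u,f}$ with means

$$
m_{u,f}=q+\mathbf 1\{r_u=f\}/c .
$$

The CP computes

$$
\hat h(f)=\frac{cF}{Md}\sum_{u:\,f\in J_u}(b_{u,f}-q). \tag{3}
$$

### C. Probabilistic Preliminaries

For a random bit $B$ and any real $\lambda$,

$$
\mathbb E\,e^{\lambda(B-\mathbb EB)}\le e^{\lambda^2/8}. \tag{4}
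$$

Indeed, the logarithm of the left side and its derivative vanish at $\lambda=0$. Its second derivative is the variance of a bit under a tilted law, and hence is at most $1/4$.

## IV. Data-Driven Analysis with Local Differential Privacy

### A. Reducing the Distance to Signed Sums

For $s\in\{\pm1\}^F$ and $x\in\mathbb R^F$, write $\langle s,x\rangle=\frac12\sum_f s_fx(f)$. Let $s^k$ equal $+1$ on $\{1,\dots,k\}$ and $-1$ elsewhere. Define the seminorm

$$
\|x\|=\frac1{F-1}\sum_{k=1}^{F-1}|\langle s^k,x\rangle|\quad\text{(line)},\qquad
\|x\|=\max_s\,\langle s,x\rangle=\frac12\sum_f|x(f)|\quad\text{(general)}.
$$

For probability vectors,

$$
d_K(\mu,\nu)\le D\,\|\mu-\nu\|. \tag{5}
$$

On the line this is summation by parts, since $\langle s^k,\mu-\nu\rangle=\sum_{f\le k}(\mu(f)-\nu(f))$. In the general case, subtract a constant from $g$ so that $|g|\le D/2$.

***Lemma** 1:* Let $X$ be a random vector in $\mathbb R^F$ and let $v>0$. Suppose that $\mathbb E e^{\lambda\langle s,X\rangle}\le e^{\lambda^2v/2}$ for all $s\in\{\pm1\}^F$ and $\lambda\ge0$. Then

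$$
\Pr(\|X\|>t)\le Ne^{-t^2/(2v)}\qquad\text{for all }t\ge0.
$$

*Proof:* On the line, Jensen's inequality gives

$$
e^{\lambda\|X\|}\le\frac1{F-1}\sum_{k=1}^{F-1}\Big(e^{\lambda\langle s^k,X\rangle}+e^{\lambda\langle -s^k,X\rangle}\Big).
$$

In the general case, $e^{\lambda\|X\|}\le\sum_se^{\lambda\langle s,X\rangle}$. Either way, $\mathbb Ee^{\lambda\|X\|}\le Ne^{\lambda^2v/2}$. Apply Markov's inequality with $\lambda=t/v$. ■

### B. Analysis of Content Popularity

*1) Reference Distribution Construction:* The vector $\hat h$ need not be a probability vector, and [1] does not say how to normalize it. We replace it by a probability vector $\bar h$ such that

$$
\|\bar h-h\|\le\kappa\,\|\hat h-h\|. \tag{6}
$$

In the general case, let $\bar h$ be a probability vector nearest to $\hat h$ in $\|\cdot\|$. Then (6) is the triangle inequality.

On the line, take the numbers $G_k=\frac12+\langle s^k,\hat h\rangle$ for $1\le k<F$. Sort them increasingly, clip them to $[0,1]$, and use them as the distribution function of $\bar h$. The distribution function of $h$ is $H_k=\frac12+\langle s^k,h\rangle$, so initially $\sum_k|G_k-H_k|=(F-1)\|\hat h-h\|$. Since $H$ is nondecreasing and $|\cdot|$ is convex, swapping an out-of-order pair of the $G_k$ does not increase this sum. Clipping does not increase it either, so (6) holds.

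The reference distribution in [1] can be read in two ways, and we cover both.

- **Model A** (used in the proof in [1]): All $M=U$ users report, $\mathbb P=h$ and $\mathbb P_d=\bar h$. Given the reports, $\mathbb P_0$ is the empirical distribution of $Q$ independent draws from $\mathbb P_d$.
- **Model B** (the survey described in [1]): Only $M=Q$ users report. Their preferences are independent draws from $\mathbb P$, and $\mathbb P_0=\bar h$.

*2) Convergence Rate Analysis:* Put

$$
\sigma^2=\frac{F^2(c^2d+1)}{16Md^2}.
$$

***Proposition** 1:* In either model, for all $a,t\ge0$,

$$
\Pr\big(d_K(\mathbb P_0,\mathbb P)>D(\kappa a+t)\big)\le Ne^{-a^2/(2\sigma^2)}+Ne^{-2Qt^2}. \tag{7}
$$

*Proof:* First, let $\mu_Q$ be the empirical distribution of $Q$ independent draws from any $\mu$. With $A=\{f:s_f=1\}$, we have $\langle s,\mu_Q-\mu\rangle=\mu_Q(A)-\mu(A)$, which is an average of $Q$ independent centered bits. By (4), Lemma 1 applies with $v=1/(4Q)$. Together with (5), it gives

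$$
\Pr\big(d_K(\mu_Q,\mu)>Dt\big)\le Ne^{-2Qt^2}. \tag{8}
$$

Next, fix the preferences. From (3),

$$
\langle s,\hat h-h\rangle=\frac F{2Md}\sum_{u=1}^M\Big[c\sum_{f\in J_u}s_f\,(b_{u,f}-m_{u,f})+s_{r_u}\Big(\mathbf 1\{r_u\in J_u\}-\frac dF\Big)\Big].
$$

Apply (4) to the $Md$ reported bits, conditionally on the sets $J_u$. Then apply it to the $M$ independent bits $\mathbf 1\{r_u\in J_u\}$, each of mean $d/F$. This yields

$$
\mathbb Ee^{\lambda\langle s,\hat h-h\rangle}\le\exp\Big(\frac{\lambda^2}8\Big(\frac F{2Md}\Big)^2(c^2Md+M)\Big)=e^{\lambda^2\sigma^2/2}.
$$

Lemma 1, (5) and (6) now give

$$
\Pr\big(d_K(\bar h,h)>D\kappa a\big)\le Ne^{-a^2/(2\sigma^2)}. \tag{9}
$$

Finally, combine (8) and (9) by the triangle inequality. In Model A, use (8) with $\mu=\bar h$, conditionally on the reports. In Model B, use (8) with $\mu=\mathbb P$ and $\mu_Q=h$. ■

We now return to the form of (1).

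***Corollary** 1:* Let $1-N^{-1/3}\le\eta<1$.

(a) Let $\mathbb P_d$ be any fixed distribution with $d_K(\mathbb P_d,\mathbb P)\le b$, and let $\mathbb P_0$ be the empirical distribution of $Q$ independent draws from $\mathbb P_d$. Then

$$
\Pr\big(d_K(\mathbb P_0,\mathbb P)\le b+\tau(\eta)\big)\ge\eta.
$$

(b) In either model, with $\beta=\kappa D\sigma\sqrt{2\log(N/\delta)}$,

$$
\Pr\big(d_K(\mathbb P_0,\mathbb P)\le\beta+\tau(\eta)\big)\ge\eta-\delta.
$$

(c) Consider Model A on the line with $\Delta=F$. Inequality (1) holds as printed at $\theta=\alpha(\Delta-1)+\tau(\eta)$, provided that

$$
2\Big(\frac{\delta}{6F}\Big)^{\gamma}+2(1-\eta)^4\le1-\eta,\qquad\text{where }\gamma=\frac{40\,c^2d}{F(c^2d+1)}. \tag{10}
$$

*Proof:* Take $t=\tau(\eta)/D$. Since $\Delta\ge D$, we have $Ne^{-2Qt^2}\le N(1-\eta)^4\le1-\eta$. Part (a) follows from (8) and the triangle inequality. Part (b) is (7) with $a=\sigma\sqrt{2\log(N/\delta)}$. Part (c) is (7) with $a=\alpha$, because $D=\Delta-1$ and $\alpha^2/(2\sigma^2)=\gamma\log(6F/\delta)$. ■

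With $b=\alpha(\Delta-1)$, part (a) is the implication that the proof in [1] sets out to establish, restricted to $\eta\ge1-N^{-1/3}$. Part (b) removes the premise on $\mathbb P_d$. Part (c) also holds in Model B if $U$ is replaced by $Q$ in $\alpha$. Below the confidence threshold, (7) still supplies a valid radius.

## V. Evaluation of the Guarantee

### A. Parameter Setup

The experiments in [1] use $F=100$, $d=4$, $\epsilon\le2$ and $0.7\le\eta\le0.99$. They do not specify $\delta$. For these values, $c^2d\ge18.7$ and $\gamma\ge0.379$. If $\delta\le10^{-4}$, the first term of (10) is below $0.006$, while $(1-\eta)-2(1-\eta)^4>0.009$. Hence, in Model A on the line and with such a $\delta$, the printed radius is valid throughout this range.

### B. Necessity of the Corrections

*1) Effects of the confidence level:* The threshold in Corollary 1 cannot be dropped.

***Proposition** 2:* Let $F$ be even, and let all distinct files be at distance $D=\Delta$, as in a regular simplex. Take Model A with $\mathbb P$ uniform and $Q=F/2$. For every $0<\eta<1-e^{-F/16}$ and every sufficiently large multiple $U$ of $F$, inequality (1) fails at $\theta=\alpha(\Delta-1)+\tau(\eta)$.

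*Proof:* The $Q$ draws miss at least half of the files. Taking $g$ to be $D$ times the indicator of the missed files shows that $d_K(\mathbb P_0,\mathbb P)\ge D/2$ always. The condition on $\eta$ means $\tau(\eta)<D/2$, and $\alpha\to0$ as $U\to\infty$. So for large $U$, the left side of (1) is $0$ and the right side is $\eta$. ■

The same example with $\mathbb P_d=\mathbb P$ and $b=0$ applies to Corollary 1(a). For even $F$ and general metrics, the best threshold there therefore lies between $1-e^{-F/16}$ and $1-2^{-F/3}$. The case $F=2$, $D=1$ is a line. So the best threshold valid for all lines lies between $1-e^{-1/8}\approx0.118$ and $1-2^{-1/3}\approx0.206$. We do not determine either threshold exactly.

*2) Effects of the catalog size:* The privacy term must also change, however the reports are processed.

***Proposition** 3:* On the line, let $F$ be even, $\Delta\in\{F-1,F\}$, $d=1$, $e^{\epsilon/2}=3$, $Q=U=F^2$ and $\theta=F/20$. For fixed $\delta$, the right side of (1) tends to $1$ as $F\to\infty$. However, let $\mathbb P_0$ be any distribution computed from the reports, possibly with extra randomness. Then, in either model, there is an instance for which the left side of (1) is at most $2/3+40/F$.

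*Proof:* Here $c=2$, so $\alpha(\Delta-1)\le2\sqrt{5F\log(6F/\delta)}=o(F)$. This gives the first assertion.

Define $\mathbb P_\pm(f)=(1\pm s^{F/2}_f/4)/F$. The means of these distributions differ by $F/8$, so $d_K(\mathbb P_+,\mathbb P_-)\ge F/8$.

Draw the preferences independently from $\mathbb P_+$ or from $\mathbb P_-$. A report then consists of a uniform index $j$ and a bit of mean $\frac14+\frac12\mathbb P_\pm(j)$. The two means differ by $1/(4F)$ and lie in $[\frac14,\frac34]$. Hence one report has $\chi^2$-divergence at most $1/(3F^2)$. Since $1+\chi^2$ is multiplicative, all $F^2$ reports have $\chi^2\le e^{1/3}-1$. Their total variation distance is therefore at most $\frac12\sqrt{e^{1/3}-1}<\frac13$.

The open balls of radius $F/16$ around $\mathbb P_+$ and $\mathbb P_-$ are disjoint. So for one of the two signs,

$$
\Pr\nolimits_\pm\big(d_K(\mathbb P_0,\mathbb P_\pm)<F/16\big)<2/3 .
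$$

This settles Model B.

In Model A the target is the histogram $h$. Each value of its distribution function has variance at most $1/(4U)$, so (5) gives $\mathbb E\,d_K(h,\mathbb P_\pm)\le(F-1)/(2\sqrt U)<1/2$. By Markov's inequality, $d_K(h,\mathbb P_\pm)<F/80$ except with probability at most $40/F$. Since $F/20+F/80=F/16$, we obtain

$$
\Pr\nolimits_\pm\big(d_K(\mathbb P_0,h)\le F/20\big)\le2/3+40/F.
$$

This is an average over preference lists, so the same bound holds for some fixed list. ■

In particular, subtracting a fixed $\delta<1/3$ from the right side of (1) does not repair it.

## VI. Conclusion

The convergence rate of [1] is false as stated, so we have proved a corrected version for finite catalogs and a normalized dBitFlip histogram. Both errors reduce to signed sums of bits, and one lemma bounds them. The original sampling term survives above a confidence threshold, and some threshold is unavoidable. The original privacy term survives in Model A on the line under condition (10), but not in general. Inequality (7) provides a valid radius for the caching problem at every confidence level.
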